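# Horizon-Free Information State Embeddings for Teams with Noisy Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooperative agents that cannot communicate must act on private histories, whose number grows exponentially with time. We show that when actions do not affect the state, sensor noise alone makes these histories compressible. Let any number of agents observe an arbitrary finite Markov chain through noisy sensors. If each agent keeps only its first $L$ and last $L$ observations, the team loses at most $\epsilon$ per step against the global optimum. Here $L$ is polynomial in $1/\epsilon$ and the number of actions, and is independent of the horizon and the rewards. No mixing, observability or information sharing is assumed. We also show that polynomial length is necessary and that neither hypothesis can be dropped. Without noise, every near-optimal recursive embedding may need linearly many bits in the horizon, and it is undecidable whether a bounded one exists. With noise and controlled dynamics, the required size has no computable bound.

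## I. Introduction

In partially observable cooperative multi-agent reinforcement learning (MARL), each agent acts on its own history. Practical algorithms replace this history by a summary of fixed size, such as a window of observations or the state of a recurrent network. Mao, Zhang, Miehling and Başar [1] formalized this practice as an *embed-then-learn* pipeline and bounded the loss of an injective embedding by its prediction errors. They left two questions open: when does an information state smaller than the history exist, and what does a team lose by truncating its histories?

These questions are hardest when the environment has a persistent hidden component, such as the unknown parameter of a learning problem. That component may affect only the way in which the agents' observations are correlated. No single agent can then learn anything about it. The team can still exploit it, because the correlation between actions depends on it, and arbitrarily old observations may help to create that correlation. Stability of the agents' filters does not rule out this use of the past.

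In this paper we answer both questions for environments whose state evolves independently of the actions. Our approach does not approximate beliefs. We show that with noisy sensors, a near-optimal action is a Lipschitz function of a few statistics of the history. The agents can reproduce the joint law of these statistics by resampling a short window with a common seed.

**Related Work.** Tavafoghi, Ouyang and Teneketzis [2] give sufficient conditions for lossless compression of private information, and ask whether a time-invariant domain is always available. Kao and Subramanian [3] extend [1] to non-injective embeddings. Their bounds assume an embedding with small errors and do not bound its size. Finite windows are near optimal for one agent under filter stability [4]. Multi-agent results rely on information sharing and observability [5], or concern equilibria rather than the team optimum [6], [7].

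The closest results to our upper bound concern non-interactive simulation [8]–[10]. They bound the number of samples that two parties need from one known i.i.d. source, and the bound in [10] is exponential in $\mathrm{poly}(1/\epsilon)$. We take from [10] the idea of reducing dimension with a shared seed. Our source is hidden Markov, its ergodic component is unknown to the agents, the number of agents is arbitrary, and our bound is polynomial.

On the negative side, Berwanger and van den Bogaard [11] prove undecidability for two passive observers who must win on every play. Feige and Shamir [12] obtain undecidability with a finite-state verifier that interacts with two provers. Our lower bounds concern the memory needed to come within a constant of the optimal expected reward.

Our proofs use Markov chain splitting [13], entropy factorization [14], the bootstrap [15], decoupling [16], the Lindeberg method as in [17], and Hadamard-code tests from probabilistically checkable proofs [18].

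**Contribution.** **1)** For every finite uncontrolled environment with noisy sensors, two windows of length $(q/\epsilon)^C$ lose at most $\epsilon$ per step, where $q$ is the total number of actions and $C$ depends only on the environment (Theorem 1). **2)** This gives an embed-then-learn guarantee whose number of episodes does not depend on the horizon (Corollary 1). **3)** Polynomial window length, sensor noise and uncontrolled dynamics are each necessary (Theorems 2–4).

**Notation.** Subscripts index time and superscripts index agents, with $-i$ denoting all agents except $i$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\mu-\nu\|\in[0,1]$ for total variation distance, $\mathrm{KL}$ for relative entropy, and $\mu g$ for $\int g\,d\mu$. For a function $g$ of a sequence, $\nabla_s g(z)$ is the largest value of $|g(z')-g(z)|$ over all $z'$ that differ from $z$ only at position $s$.

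## II. Model and Preliminaries

We use the model of [1] with time-invariant dynamics and no common observation. There are $N$ agents, and all sets are finite. The *environment* specifies the law of the initial state $X_1$, the state transitions, and the law $O(\cdot\mid X_t)$ of the joint observation $Y_t=Y_t^{1:N}$. A *task* specifies action sets $\mathcal A^i$ and rewards $R_t(X_t,A_t^{1:N})\in[0,1]$. Put $q=\sum_i|\mathcal A^i|$. Each agent sees only its own observations and actions. The team maximizes its expected total reward over $T$ steps.

**Definition 1.** An environment is *passive* if $(X_t)$ is a Markov chain whose transition matrix $P$ does not depend on the actions. It is *noisy* if $O(y\mid x)>0$ for all $x$ and $y$.

Independent sensors that can each return any reading with positive probability give a noisy environment. The matrix $P$ may be reducible or periodic.

**Definition 2.** A *$B$-bit embedding* for agent $i$ is a recursion $\hat S_t^i=\phi_t(\hat S_{t-1}^i,A_{t-1}^i,Y_t^i)$ with values in $\{0,1\}^B$. The agent chooses $A_t^i$ as a function of $t$ and $\hat S_t^i$.

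**Remark 1.** All maps may depend on time and on a shared random seed that is independent of the environment. This covers stochastic policies and finite-precision recurrent networks. Some value of the seed does at least as well as the average, so the seed never changes an optimal value.

In a passive environment, let $J_t$ be the largest expected reward at time $t$ over decision rules $A_t^i=g^i(Y^i_{1:t})$. Rules at different times do not interact, so the optimal total reward is $\sum_{t\le T}J_t$.

Besides standard inequalities, we use three known results.

- **(F1)** [19] If two hidden Markov models with $n$ states in total give the same law to their first $n$ outputs, then their output processes have the same law.
- **(F2)** [20], [21, Ch. 2] Let $h$ be a map between finite $\mathbb F_2$-vector spaces. If $h(u)+h(u')\ne h(u+u')$ with probability $\delta$ for independent uniform $u,u'$, then $h$ differs from some linear map on at most a $6\delta$ fraction of inputs.
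- **(F3)** [22] No algorithm decides whether a polynomial equation with coefficients in $\mathbb F_2[\xi]$ has a solution in $\mathbb F_2[\xi]$.

## III. Information State Embedding under Sensor Noise

### A. Two-Window Embedding: Definition and Tools

**Definition 3.** The *two-window embedding* of length $L$ is $\hat S_t^i=(Y^i_{1:L},Y^i_{t-L+1:t})$ for $t>2L$, and $\hat S^i_t=Y^i_{1:t}$ otherwise. Let $J_t^L$ be the largest expected reward at time $t$ over rules based on this embedding.

This embedding updates recursively, uses $O(L)$ bits, and does not depend on the task. The first window is there because transient states may reveal information that never reappears.

The analysis uses two lemmas. For $0<c\le1/2$, call a finite Markov chain $Z_{1:k}$ *$c$-positive* if all its initial and transition probabilities are at least $c$.

**Lemma 1.** *Let $Z_s=(V_s,W_s)$, $s\le k$, be a $c$-positive chain on a product set. There are $p\in(2,3]$, $\rho<1$ and $C$, computable from $c$ and independent of $k$, such that:*

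*(a) $\|\mathbb E[\psi(V)\mid W]\|_p\le\|\psi(V)\|_2$ for all $\psi$. If $\mathbb E\psi(V)=0$, then also $\|\mathbb E[\psi(V)\mid W]\|_2\le\rho\|\psi(V)\|_2$.*

*(b) $\operatorname{Var}g(Z)\le C\sum_s\mathbb E(\nabla_sg(Z))^2$ for all $g$.*

*(c) If $0\le\psi\le1$ and $G(w)=\mathbb E[\psi(V)\mid W=w]$, then $\sum_s(\nabla_sG(w))^2\le C$ for every $w$.*

*Proof.* Let $\mu$ be the law of $Z$ and let $\nu$ be any other law. Write $\mathrm{KL}=\mathrm{KL}(\nu\|\mu)$, and write $\mathrm{KL}_V,\mathrm{KL}_W$ for the relative entropies of the two marginals. We first show that for some $C_0=C_0(c)\ge3$,

$$\mathrm{KL}\le C_0\big[(\mathrm{KL}-\mathrm{KL}_W)+(\mathrm{KL}-\mathrm{KL}_V)\big].\tag{1}$$

This is a block factorization of the kind established in [14]. We give a direct argument, in which expectations are under $\nu$.

Let $a_r$ be the expected relative entropy between the $\nu$- and $\mu$-laws of $V_r$ given $(W,V_{<r})$. Define $a_r'$ with $V$ and $W$ exchanged. By the chain rule, the bracket in (1) equals $\sum_r(a_r+a_r')$.

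Choose $\ell$ with $(\ell+1)(1-c)^\ell/c\le1/2$. For each $s$ put $I=\{s,\dots,s+\ell-1\}$ and $F=(Z_{<s},Z_{s+\ell})$, omitting indices above $k$. Under $\mu$, the law of $V_I$ given $(W,V_{<s},V_{s+\ell})$ depends only on $(F,W_I)$. The chain rule and convexity therefore give

$$\mathbb E\,\mathrm{KL}\big(\nu(V_I\mid F,W_I)\,\|\,\mu(V_I\mid F,W_I)\big)\le\sum_{r=s}^{s+\ell}a_r,$$

and likewise with $V$ and $W$ exchanged.

Let $e_s=\|\nu(Z_I\mid F)-\mu(Z_I\mid F)\|$. Given $F$, let $d$ be the expected distance between the two laws of $V_I$ given $W_I$, and define $d'$ symmetrically. Every atom of $\mu(Z_I\mid F)$ has mass at least $c^{\ell+1}$, so its conditional kernels contract total variation by $1-c^{\ell+1}$. The two laws of $V_I$ given $F$ are thus within $d+(1-c^{\ell+1})e_s$, and so $e_s\le d'+d+(1-c^{\ell+1})e_s$. Pinsker's inequality yields

$$\mathbb Ee_s^2\le c^{-2\ell-2}\sum_{r=s}^{s+\ell}(a_r+a_r').\tag{2}$$

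Next let $\delta_s=\|\nu(Z_s\mid Z_{<s})-\mu(Z_s\mid Z_{<s})\|$. By Bayes' rule, changing $Z_{s+\ell}$ changes $\mu(Z_s\mid F)$ by at most $(1-c)^\ell/c$. By stepwise coupling, the two laws of $Z_{s+\ell}$ given $Z_{<s}$ are within $\sum_{r=s}^{s+\ell}\mathbb E[\delta_r\mid Z_{<s}]$. Averaging over $Z_{s+\ell}$ gives

$$\delta_s\le\mathbb E\Big[e_s+\frac{(1-c)^\ell}{c}\sum_{r=s}^{s+\ell}\delta_r\;\Big|\;Z_{<s}\Big].$$

Minkowski's inequality and the choice of $\ell$ imply $\sum_s\mathbb E\delta_s^2\le4\sum_s\mathbb Ee_s^2$. The chain rule and the $\chi^2$ bound on relative entropy give $\mathrm{KL}\le(4/c)\sum_s\mathbb E\delta_s^2$. Together with (2), this proves (1).

(a) Put $1/p=1/2-1/(2C_0)$ and $1/p'=1-1/p$. From (1) and $\mathrm{KL}_W\le\mathrm{KL}$ we get $\mathrm{KL}_V/2+\mathrm{KL}_W/p'\le\mathrm{KL}$. For positive $\psi(V)$ and $\chi(W)$, the Gibbs variational formula, used as in [23], gives

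$$\log\mu(\psi\chi)=\sup_\nu\{\nu\log\psi+\nu\log\chi-\mathrm{KL}\}\le\log\|\psi\|_2+\log\|\chi\|_{p'}.$$

Duality gives the first claim. Applying it to $1+x\psi$ and expanding to second order in $x$ gives the second, with $\rho=(p-1)^{-1/2}$.

(b) The pairs $(Z_{2s-1},Z_{2s})$ form a $c^2$-positive chain, after an independent uniform site is appended if $k$ is odd. Apply (1) to this chain with $d\nu=(1+x(g-\mu g))\,d\mu$ and let $x\to0$. This bounds $\operatorname{Var}g$ by a constant times

$$\mathbb E\operatorname{Var}(g\mid Z_{\rm even})+\mathbb E\operatorname{Var}(g\mid Z_{\rm odd}).$$

The sites of either parity are independent given the others, so the Efron–Stein inequality finishes the proof.

(c) Condition on $W=w$. Then $V$ is a Markov chain, and any two rows of each of its transition matrices have entrywise ratio at least $c^2$. Each step therefore contracts total variation by $1-c^2$.

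Let $w^{(s)}$ attain $\nabla_sG(w)$, and put $\varphi_s=\mu(V,w^{(s)})/\mu(V,w)$. This ratio lies in $[c^2,c^{-2}]$ and depends only on $V_{s-1:s+1}$. Hence $|\operatorname{Cov}(\varphi_s,\varphi_r)|\le C(1-c^2)^{|s-r|}$, and the covariance matrix of $(\varphi_s)$ has bounded operator norm. With $x_s=\operatorname{Cov}(\psi,\varphi_s)$,

$$\sum_sx_s^2=\operatorname{Cov}\Big(\psi,\sum_sx_s\varphi_s\Big)\le C\Big(\sum_sx_s^2\Big)^{1/2}.$$

The claim follows because $G(w^{(s)})-G(w)=x_s/\mathbb E\varphi_s$. ∎

The second lemma says that $D$ samples can stand in for arbitrarily many in an additive statistic. Its bound does not depend on the size of the sample space.

**Lemma 2.** *Let $p\in(2,3]$ and $\alpha=1-2/p$. Let $\mu,b$ be laws on a finite set with $\|\mu-b\|\le1/D$. Let $\varphi_1,\dots,\varphi_n$ be $\mathbb R^q$-valued functions such that $\mu\varphi_j=0$ and the $L^p$ norm of $\varphi_j$ under each law is at most $\sqrt{v_j}$. Draw independently $Y_j\sim\mu$, $\zeta_1,\dots,\zeta_D\sim b$, and uniform indices $h_j\in\{1,\dots,D\}$. Let $\hat b$ be the empirical law of $\zeta_{1:D}$, and put*

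$$S=\sum_j\varphi_j(Y_j),\qquad\hat S=\sum_j\big(\varphi_j(\zeta_{h_j})-\hat b\varphi_j\big),\qquad\bar v=\sum_jv_j.$$

*There is an absolute constant $C$ such that every 1-Lipschitz $\Psi:\mathbb R^q\to[0,1]$ satisfies*

$$|\mathbb E\Psi(S)-\mathbb E\Psi(\hat S)|\le C\sqrt q\,(1+\bar v)D^{-\alpha/12}.$$

*Proof.* Suppose that a vector-valued $g$ has $L^r$ norm at most $a$ under both laws, where $1<r\le2$. Symmetrization and Hölder's inequality give, respectively,

$$\mathbb E|\hat bg-bg|\le\frac2D\,\mathbb E\Big(\sum_d|g(\zeta_d)|^2\Big)^{1/2}\le2aD^{1/r-1},\qquad|bg-\mu g|\le2aD^{1/r-1}.$$

The second bound with $r=2$ implies $\mathbb E|\hat b\varphi_j|^2\le|b\varphi_j|^2+v_j/D\le5v_j/D$. Both bounds with $g=\varphi_j\varphi_j^\top$ and $r=p/2$ then give

$$\mathbb E\,|\operatorname{Cov}_{\hat b}\varphi_j-\operatorname{Cov}_\mu\varphi_j|\le9v_jD^{-\alpha}.\tag{3}$$

Convolve $\Psi$ with a Gaussian of covariance $\sigma^2I$, where $\sigma=D^{-\alpha/12}$. This changes $\Psi$ by at most $\sigma\sqrt q$. The second and third derivatives now have operator norm at most $C\sigma^{-2}$, so the remainder of a second-order Taylor expansion with increment $x$ is at most $C\sigma^{-2}|x|^p$.

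Call $j$ *small* if $v_j\le D^{-1/4}$. Given $\zeta_{1:D}$, the summands of $\hat S$ are independent and centered. Replace the small ones, one at a time, by $\varphi_j(Y_j)$. The first-order terms vanish. By (3), the total expected change is at most

$$C\sigma^{-2}\sum_{j\text{ small}}\big(\sqrt q\,v_jD^{-\alpha}+v_j^{p/2}\big)\le C\sigma^{-2}\sqrt q\,\bar vD^{-\alpha/4}.$$

At most $\bar vD^{1/4}$ indices remain. Removing their centering terms costs at most $\sum_j\sqrt{5v_j/D}\le3\bar vD^{-3/8}$. Their indices $h_j$ are distinct except with probability $\min(1,\bar v^2D^{-1/2})\le\bar vD^{-1/4}$. When the indices are distinct, the selected samples are independent with law $b$, and changing that law to $\mu$ costs at most $\bar vD^{-3/4}$. Adding these errors proves the lemma. ∎

### B. Two-Window Embedding: Error Analysis

We can now state our main result.

**Theorem 1.** *For every passive noisy environment there is a constant $C$ such that, for every task, every $\epsilon\in(0,1/2]$ and every $L\ge(q/\epsilon)^C$,*

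$$J_t-J_t^L\le\epsilon\qquad\text{for all }t.$$

*Thus the two-window embedding loses at most $\epsilon T$ over every horizon $T$. If the environment has rational entries, $C$ is computable from them.*

*Proof.* All constants below are computable and depend only on the environment. Their values may change from line to line. It suffices to obtain a loss of $C\epsilon$ and then rescale $\epsilon$. For a large constant $C_1$, set

$$m=\lceil q^2/\epsilon^4\rceil,\qquad D=\lceil(q/\epsilon)^{C_1}\rceil,\qquad K=D^6,\qquad\kappa=D^{-5}.$$

We first replace the history by arbitrarily many independent samples from a slightly perturbed source. We then replace these by $mD$ samples from the true source, which fit in a window.

**Step 1: Epochs and labels.** Choose $w$ so that the recurrent states split into classes $\theta$ that are closed under $P^w$ and on which $P^w$ is strictly positive. A large enough multiple of all the periods will do.

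Take $L\ge w(2mD+4)K+D$, a bound that is polynomial in $q/\epsilon$. We may assume $t>2L$. Choose $t_0\in[D,D+w)$ with $t_0\equiv t\pmod w$, and divide the times $t_0+1,\dots,t$ into *epochs* of $w$ steps. The state $X_{t_0}$ is transient with probability at most $Ce^{-D/C}\le\epsilon$. From now on we condition on its being recurrent, and let $\theta$ denote its class.

For $x,x'\in\theta$, let $M_\theta(x;y,x')$ be the probability that an epoch entered from $x$ produces the joint observation block $y$ and ends at $x'$. Because the environment is noisy, all these entries are at least some $c\in(0,1/2]$. Let $\pi_\theta$ be the stationary law of $P^w$ on $\theta$. Let $b_\theta^k$ be the law of the observations in $k$ epochs started from $\pi_\theta$.

The *label* of $\theta$ for agent $i$ is the family of agent $i$'s marginals of $b^k_\theta$, $k\ge1$. Classes with the same labels may have different joint laws.

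**Step 2: Rare regeneration.** Define

$$M_\theta^{\rm cut}(x;y,x')=\pi_\theta(x')\sum_{x''}M_\theta(x;y,x''),\qquad M_\theta^{\rm go}=\frac{M_\theta-\kappa M_\theta^{\rm cut}}{1-\kappa}.$$

For large $D$ we have $M_\theta^{\rm go}\ge c/2$. All three kernels give the same law to $y$ given $x$.

We can generate the true process by tossing an independent coin for each epoch, with heads probability $\kappa$. We use $M^{\rm cut}_\theta$ on heads and $M^{\rm go}_\theta$ on tails. A *tour* consists of the epochs after one head, up to and including the next head. Given $\theta$ and the coins, the observations in different tours are independent. A tour of length $k$ has law $\mu_\theta^k$, the law of the observations in $k$ epochs of $M_\theta^{\rm go}$ started from $\pi_\theta$.

We need two properties of this construction.

- **(P1)** *Agent $i$'s marginal of $\mu_\theta^k$ depends only on its label.* Indeed, expanding each factor $M_\theta^{\rm go}$ writes $\mu_\theta^k$ as a signed combination of products $b_\theta^{k_1}\otimes\dots\otimes b_\theta^{k_r}$, with coefficients that do not depend on $\theta$.
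- **(P2)** *For $k\le K$ and any common initial law, the $k$-epoch path laws of $M_\theta$ and $M_\theta^{\rm go}$ are within $1/D$. For any fixed $r$, their likelihood ratio $\Lambda$ has $L^r$ norm at most 2 under the second law, once $D$ is large.* Indeed, $\Lambda$ is a product of $k$ factors, each within $C\kappa$ of 1 and of conditional mean 1. Hence $\mathbb E\Lambda^r\le\exp(C_r\kappa^2K)=\exp(C_rD^{-4})$, and the case $r=2$ gives the distance bound.

**Step 3: Separating the two ends.** Let $\sigma$ be the index of the first head, and let $\tau$ be the number of epochs after the last head. With probability at least $1-2e^{-D}$ we have $\sigma\le K$ and $\tau<K$. We can therefore fix such values of $\sigma$ and $\tau$ at which the optimal rules earn at least $J_t-C\epsilon$.

The *prefix* consists of the observations through epoch $\sigma$, and the *suffix* of those in the last $\tau$ epochs. Let $n_0$ be the number of epochs between them. Put

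$$\omega=(\theta,\text{prefix},\text{suffix},X_t),$$

and let $e^i$ consist of agent $i$'s label and its own parts of the prefix and suffix. Given $\theta$, the prefix, the middle observations and the pair (suffix, $X_t$) are independent. The middle observations have law $b_\theta^{n_0}$.

For any family of laws $\nu=(\nu_\theta)$, consider the following one-step problem. Draw $\omega$ as above, draw data $Y\sim\nu_\theta$, show $(e^i,Y^i)$ to agent $i$, and pay $R_t$. Denote its optimal value by $\operatorname{val}(\nu)$. We have shown

$$J_t\le\operatorname{val}(b^{n_0})+C\epsilon.\tag{4}$$

Suppose that each agent's marginal of $\nu_\theta$ depends only on its label. Then $Y^i$ is independent of $\omega$ given $e^i$. Against any rules of the other agents, the conditional expected reward of action $a$ therefore has the form

$$Q_a^i(e^i,y^i)=\sum_\omega\mathbb P(\omega\mid e^i)\;\mathbb E_{\nu_\theta}\big[H^i_{\omega,a}(Y^{-i})\mid Y^i=y^i\big],\qquad0\le H^i_{\omega,a}\le1.\tag{5}$$

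Let $\Pi$ be Euclidean projection onto the probability simplex. The vector $\Pi(Q/\epsilon)$ maximizes $\langle f,Q\rangle-\epsilon|f|^2/2$ over the simplex, so it is within $\epsilon/2$ of a best response. Start from optimal rules and make this replacement for each agent in turn. We obtain stochastic rules

$$f^i=\Pi(Q^i/\epsilon),\qquad Q^i\text{ of the form (5)},\tag{6}$$

that earn at least $\operatorname{val}(\nu)-N\epsilon/2$.

**Step 4: Removing long tours.** Take the rules (6) for $\nu=b^{n_0}$. They do not depend on the coins in the middle. Apply Lemma 1(c), where $W_s$ is agent $i$'s observation in epoch $s$, and $V_s$ consists of the other agents' observations and the epoch's final state. Since (5) is a convex combination and $\Pi$ is nonexpansive,

$$\sum_{i,a,s}(\nabla_sf_a^i)^2\le Cq^2/\epsilon^2\qquad\text{at every point.}\tag{7}$$

Now reveal the coins, and call a tour *long* if it has more than $K$ epochs. Let $\bar f^i$ be the average of $f^i$ over agent $i$'s observations in the long tours. By (P1), this is an admissible rule once the coins are known. The Efron–Stein inequality across tours and Lemma 1(b) within each tour give

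$$\sum_i\mathbb E|f^i-\bar f^i|^2\le C\,\mathbb E\sum_{i,a,s}(\nabla_sf^i_a)^2\,\mathbf 1\{s\text{ lies in a long tour}\}.\tag{8}$$

Condition on $\theta$, all observations, and all states at epoch boundaries. The coins not fixed in Step 3 are then independent, and each has heads probability $\kappa M^{\rm cut}_\theta/M_\theta\ge\kappa c^2$. If $s$ lies in a long tour, a run of at least $K/2$ tails starts at $s$ or ends at $s-1$. This has conditional probability at most $2e^{-c^2D/2}$.

By (7), the right side of (8) is at most $Cq^2\epsilon^{-2}e^{-c^2D/2}$. The expected reward changes by at most $\sqrt q$ times the square root of this quantity, which is at most $\epsilon$.

The coins are independent of $\omega$, so we may fix their best realization. Write $\mu_\theta=\mu_\theta^K$ and $b_\theta=b_\theta^K$. Each remaining tour is distributed as an initial segment of a sample from $\mu_\theta$. Consequently, for some $n$,

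$$\operatorname{val}(b^{n_0})\le\operatorname{val}(\mu^{\otimes n})+C\epsilon.\tag{9}$$

**Step 5: Reducing the number of samples.** We show that for every $n$,

$$\operatorname{val}(\mu^{\otimes n})\le\operatorname{val}(b^{\otimes mD})+C\epsilon.\tag{10}$$

Let $U_\theta^i\psi=\mathbb E_{\mu_\theta}[\psi(Y^{-i})\mid Y^i]$ be the conditional expectation operator for one sample. There are constants $p\in(2,3]$ and $\rho<1$, independent of $D$, such that whenever $\mu_\theta\psi=0$,

$$\|U_\theta^i\psi\|_{L^p(\nu)}\le C\|\psi\|_{L^2(\mu_\theta)},\qquad\|U_\theta^i\psi\|_{L^2(\nu)}\le\rho\|\psi\|_{L^2(\mu_\theta)},\qquad\nu\in\{\mu_\theta,b_\theta\}.\tag{11}$$

For $\nu=\mu_\theta$ this is Lemma 1(a). Decreasing $p$ slightly and using Hölder's inequality with (P2) gives the first bound for $b_\theta$. By Hölder's inequality again, the two squared $L^2$ norms differ by at most $CD^{-(1-2/p)}\|\psi\|^2_{L^2(\mu_\theta)}$. Increasing $\rho$ slightly gives the second bound for $b_\theta$. By (P1), the bounds also hold when $\nu$ belongs to another class with the same label for agent $i$.

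Take the rules (6) for $\nu=\mu^{\otimes n}$. By (5), for fixed $e^i$ each $Q_a^i$ is a convex combination of functions $U^{\otimes n}H$, with $0\le H\le1$ and $U$ as in (11). Let $H=\sum_SH_S$ be the Hoeffding decomposition over $S\subseteq\{1,\dots,n\}$. Here $H_S$ depends only on the samples in $S$, is centered in each of them, and $\sum_S\|H_S\|_2^2\le1$. The corresponding component of $U^{\otimes n}H$ is $U^{\otimes S}H_S$, whose norm is at most $\rho^{|S|}\|H_S\|_2$.

Use the shared seed to assign each sample independently and uniformly to one of $m$ groups. Obtain $\tilde Q^i$ from $Q^i$ by deleting every Hoeffding component that involves two samples from the same group. A component $S$ is deleted with probability at most $|S|^2/m$. Orthogonality and convexity give

$$\sum_i\mathbb E|Q^i-\tilde Q^i|^2\le\frac qm\,\sup_kk^2\rho^{2k}\le\frac{Cq}m.$$

For fixed $\omega$, the reward under (6), averaged over the agents' action draws, is a $[0,1]$-valued function of $(Q^i)_i\in\mathbb R^q$ with Lipschitz constant $\sqrt q/\epsilon$. Using $\tilde Q$ in place of $Q$ therefore costs at most $Cq/(\epsilon\sqrt m)\le C\epsilon$.

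Now give each group $g$ its own samples $\zeta_{g,1},\dots,\zeta_{g,D}$ from $b_\theta$. Let $\hat b_g^i$ be the empirical law of agent $i$'s parts of these samples. Draw shared independent uniform indices $h_1,\dots,h_n\in\{1,\dots,D\}$. Agent $i$ evaluates each retained Hoeffding component by integrating each of its arguments $j$, lying in group $g$, against the signed measure

$$\delta_{\zeta^i_{g,h_j}}-\hat b^i_g.\tag{12}$$

It adds the results, divides by $\epsilon$, and applies $\Pi$. This rule uses only $e^i$, the agent's own samples and the seed.

To compare it with $\Pi(\tilde Q^i/\epsilon)$, fix $\omega$ and the partition, and switch the groups to (12) one at a time. When switching group $g$, condition on the randomness of all other groups. Each retained component has at most one argument in group $g$. The vector $(\tilde Q^i)_i$ is therefore a constant plus $\sum_{j\in g}\varphi_j(Y_j)$, where $\mu_\theta\varphi_j=0$ and the functions $\varphi_j$ are independent of the randomness of group $g$. The switch is exactly the one in Lemma 2. Let $v_j$ be the larger of the two squared $L^p$ norms of $\varphi_j$. We claim that

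$$\mathbb E\sum_{j\in g}v_j\le Cq.\tag{13}$$

By Minkowski's inequality and convexity, it suffices to prove the bound $C$ for one coordinate of the form $U^{\otimes n}H$. In that case $\varphi_j=U\psi_j$. The function $\psi_j$ is the sum of $U^{\otimes(S\setminus j)}H_S$ over retained sets $S\ni j$, with each argument in $S\setminus j$ evaluated at a true sample or integrated against (12).

Terms with different $S$ are orthogonal in expectation. Indeed, given all the $\zeta$'s, the arguments are independent, and a term has mean zero in each of its arguments.

Within one term, different arguments belong to different groups and hence use independent data. Empirical centering can only decrease a second moment. The expected squared norm of the term is therefore at most its squared norm under a product of copies of $\mu_\theta$ and $b_\theta$. Tensorizing the second bound in (11) gives

$$\sum_j\mathbb E\|\psi_j\|_2^2\le\sum_S|S|\,\rho^{2|S|-2}\|H_S\|_2^2\le C.$$

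The first bound in (11) now proves (13).

By Lemma 2, (P2) and (13), the $m$ switches cost at most $Cmq^2\epsilon^{-1}D^{-\alpha/12}$ in total, where $\alpha=1-2/p$. Since $p$ does not depend on $D$, this is at most $\epsilon$ when $C_1$ is large. This proves (10).

**Step 6: Using the windows.** Return to the true process, with no conditioning on coins, and regard $\sigma$ and $\tau$ as fixed lengths. The prefix lies in the first window. In the last window, before the suffix, select $mD$ blocks of $K$ epochs. Separate them from each other, from the suffix and from the prefix by at least $K$ epochs.

Given $\theta$, the chain can be coupled to a fresh stationary copy across each gap, except with probability $(1-c)^K$. Up to an error of $(mD+1)(1-c)^K$, the prefix, the blocks and the pair (suffix, $X_t$) are therefore independent, and each block has law $b_\theta$. By (P2), a further error of $2/D$ gives the prefix and (suffix, $X_t$) their laws from Step 3.

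It remains to find the labels. By (F1), different labels give different laws to an agent's first $|\mathcal X|$ epochs. Each agent forms the empirical law of these epochs over its blocks and chooses the nearest label. By Chebyshev's inequality, it errs with probability at most $C/D$. Hence

$$\operatorname{val}(b^{\otimes mD})\le J_t^L+C\epsilon.\tag{14}$$

Combining (4), (9), (10) and (14) completes the proof. ∎

By Remark 1, the final rules can be taken deterministic. The agents need no shared randomness during execution.

### C. Learning on the Embedding

Theorem 1 supplies the embedding stage of [1] with a guarantee against all history-dependent policies. The learning stage can then be carried out by centralized training. Put $a=\prod_i|\mathcal A^i|$ and $h=\sum_i|\mathcal Y^i|^{2L}\log|\mathcal A^i|$.

**Corollary 1.** *Take a passive noisy environment and $L$ as in Theorem 1.*

*(a) Given $L$, a model-free learner using $\lceil2a^2(h+1)/\epsilon^2\rceil$ episodes finds a decentralized policy with expected loss at most $2\epsilon T$, for every $T$.*

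*(b) For time-invariant rewards, $\lim_TT^{-1}\sum_{t\le T}J_t$ exists. For rational data, it can be computed to any accuracy.*

*Proof.* (a) Play uniformly random actions for $n$ episodes. At each time there are at most $e^h$ joint embedded rules. Since the environment is passive, each episode gives an unbiased importance-weighted estimate, with values in $[0,a]$, of the reward of every rule. Choose the empirically best rule at each time. By Hoeffding's maximal inequality, its expected loss relative to $J_t^L$ is at most $a\sqrt{2(h+1)/n}\le\epsilon$.

(b) For $t>2L$, the value $J_t^L$ is the maximum of finitely many fixed linear functions of $P^{t-2L+1}$. Along each residue class modulo $w$, this matrix has a computable limit. The averages of $J_t^L$ therefore have a computable limit, and they stay within $\epsilon$ of the averages of $J_t$. Let $\epsilon\to0$. ∎

## IV. Limits of Information State Embedding

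### A. Polynomial Length Is Necessary

Exponential filter stability gives a single agent windows of logarithmic length [4]. A team can need much longer ones.

**Theorem 2.** *There is a passive noisy two-agent environment such that, for every $L\ge1$, some task with $q=O(L^2)$ has $J_t-J_t^L\ge\frac3{32}(2L+1)^{-4}$ for all $t\ge(2L+1)^2$. Thus the length in Theorem 1 cannot be replaced by $o((q/\epsilon)^{1/6})$.*

*Proof.* Let $(u_t)_{t\ge0}$ be independent fair signs. Draw a sign $s$ and a delay $d\in\{0,1\}$ uniformly, once and for all. The state is $(s,d,u_t,u_{t-1})$. Agent 1 observes $u_t$ and agent 2 observes $su_{t-d}$. Each reading is flipped independently with probability $1/4$.

Put $M=(2L+1)^2$ and $\lambda=\frac14\cos\frac{\pi}{2L+1}$. The actions are the integers in $[-M,M]$, and

$$R=\frac12+\frac{s\,a^1a^2-\frac\lambda2\big((a^1)^2+(a^2)^2\big)}{4M^2}.$$

For rules $f$ and $g$, the Fourier–Walsh expansion gives

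$$\mathbb E[sfg]=\sum_{|S|\text{ odd}}4^{-|S|}\,\hat g(S)\,\frac{\hat f(S)+\hat f(S-1)}2,$$

where $S-1$ is the set $S$ shifted back by one step. For two-window rules, the terms with $|S|=1$ are supported on the edges of two disjoint paths with $2L$ vertices each. Such a path has largest eigenvalue $2\cos\frac\pi{2L+1}$. The other terms carry a factor of at most $4^{-3}<\lambda$. Therefore $\mathbb E[sfg]\le\frac\lambda2\mathbb E[f^2+g^2]$, and $J_t^L\le1/2$.

If each agent instead plays the sum of its last $M$ observations, then $\mathbb E[sfg]=(M-\frac12)/4$ and $\mathbb Ef^2=\mathbb Eg^2=M$. Since $1-\cos\frac\pi{2L+1}\ge2/M$, the expected reward is at least $\frac12+\frac3{32M^2}$. ∎

### B. Sensor Noise Is Necessary

Without noise, the conclusion of Theorem 1 fails for every recursive embedding. Put $\gamma=1/3600$.

**Theorem 3.** *There is a fixed passive two-agent environment with the following property. From any system $\Sigma$ of polynomial equations over $\mathbb F_2[\xi]$, one can compute a time-invariant task whose optimal total reward is $T$ for every $T$, and such that:*

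*(a) If $\Sigma$ is solvable, a window of fixed length is exactly optimal for all $T$.*

*(b) Otherwise, every policy in which agent 1 uses a $B$-bit embedding loses at least $\gamma(T-2B-2)$.*

*In particular, it is undecidable whether a near-optimal embedding with a horizon-independent domain exists.*

*Proof.* **The environment.** Let $u,u',v,v'$ be independent streams of fair bits, and write $u^-_s=u_{s-1}$. Let $\iota$ be the stream equal to 1 at time 1 and 0 afterwards. A hidden mode $k$ is drawn uniformly from $\{1,\dots,9\}$ and never changes.

At time $t$, agent 2 observes $(u_t,u_t',v_t,v_t',u_{t-1},v_{t-1})$. Agent 1 observes the current symbol of the $k$th pair in the list

$$(u,v),\ (u',v),\ (u+u',v),\ (u,v'),\ (u,v+v'),\ (u^-,v),\ (u,v^-),\ (v,u),\ (u+\iota,v).$$

The state consists of $k$, the indicator of $t=1$, and agent 2's six bits. Each of the nine pairs is uniformly distributed over times $1,\dots,t$.

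**The task.** By adding unknowns, write $\Sigma$ in unknowns $z_1,\dots,z_m$ as the equation $z_1=1$ together with equations of the forms

$$z_c=z_a+z_b,\qquad z_c=\xi z_a,\qquad z_c=z_az_b.\tag{15}$$

Add unknowns $z_0,z_{m+1}$ and the product equations $z_c=z_0z_c$ for $1\le c\le m+1$.

An action of agent 1 is a pair of bit vectors $(\alpha,\beta)$, indexed by the unknowns and by the product equations respectively. An action of agent 2 is a list of nine such pairs $(\alpha^j,\beta^j)$. The reward is 1 if agent 1's action equals entry $k$ of this list and the list passes the following checks. Otherwise it is 0.

1. $\alpha^1+\alpha^2=\alpha^3$, $\ \alpha^1=\alpha^4$, $\ \beta^1+\beta^2=\beta^3$, and $\beta^1+\beta^4=\beta^5$.
2. For each equation $e$ of the three forms in (15), respectively: $\alpha_c^1=\alpha_a^1+\alpha_b^1$; $\ \alpha_c^1=\alpha_a^6$; $\ \beta_e^6+\beta_e^7=\alpha_a^1\alpha_b^8+\alpha_c^1v_t$.
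3. $\alpha_0^1=u_t$ and $\alpha_1^1=(1+\alpha^1_{m+1}+\alpha^9_{m+1})u_t$.

Fix $t$. Identify the monomial $\xi^i$ with the linear form $u_{t-i}$, and $\xi^i\eta^j$ with the bilinear form $u_{t-i}v_{t-j}$. Suppose that $\alpha_c$ is given by a polynomial $z_c(\xi)$ and $\beta_e$ by a polynomial $\Gamma_e(\xi,\eta)$, all of degree below $t$ in each variable. The nine answers pass the checks identically if and only if the linear equations in (15) hold and

$$(\xi+\eta)\Gamma_e=z_a(\xi)z_b(\eta)+z_c(\xi),\qquad z_0=1,\qquad z_1=1+[\xi^{t-1}]z_{m+1}.\tag{16}$$

Here $[\xi^j]z$ denotes a coefficient. Setting $\eta=\xi$ shows that a suitable $\Gamma_e$ exists exactly when $z_c=z_az_b$.

**Optimal play.** The choice $z_0=1$, $z_1=\dots=z_m=0$, $z_{m+1}=\xi^{t-1}$ always works. Agent 2 can compute all nine answers, so $J_t=1$.

If $\Sigma$ has a solution of degree at most $d$, use the preceding choice for $t\le d$. For $t>d$, use the solution with $z_0=1$ and $z_{m+1}=0$. A window of length $d+1$ suffices throughout. This proves (a).

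**Claim.** *If agent 1 uses $B$ bits and the expected reward at time $t$ is at least $1-\gamma$, then there are polynomials satisfying (15) and (16) with $\deg z_c\le2B+1$ for all $c$.*

Fix a seed that attains this reward, and write agent 1's rule as $\alpha=f(u,v)$, $\beta=F(u,v)$. If its nine answers fail the checks, then every action of agent 2 loses in at least one mode. The answers therefore fail with probability at most $\delta=9\gamma=1/400$.

We first decode $f$. Fix a value $v^*$ of $v$ at which the conditional failure probability is at most $\delta$. By (F2), $f(\cdot,v^*)$ is $6\delta$-close to a linear map. The check $\alpha^1=\alpha^4$ shows that $f$ is $7\delta$-close to the same linear map of its first argument.

We next decode $F$. By (F2), there are linear maps $L_v$ and $K_u$ such that each of $L_v(u)$ and $K_u(v)$ differs from $F(u,v)$ with probability at most $6\delta$. For any fixed $u$ and uniform $r,v$, it follows that $L_v(u)=K_{u+r}(v)+K_r(v)$ except with probability $24\delta$. Fixing the best $r$ gives a linear map $G_u$ with $\mathbb P_v(L_v(u)\ne G_u(v))\le24\delta$.

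The linear map $G_u+G_{u'}+G_{u+u'}$ is nonzero with probability at most $72\delta<1/2$, so it is zero. Thus $G$ is bilinear, and it is $30\delta$-close to $F$.

Checks 2 and 3 use four values of $f$ and two values of $F$. The decoded maps pass them except with probability $\delta+28\delta+60\delta<1/4$. For these maps $\alpha^1_{m+1}+\alpha^9_{m+1}$ is constant, so each check says that a linear or bilinear form vanishes. A nonzero form of either kind is nonzero with probability at least $1/4$. The checks therefore hold identically, which gives (15) and (16).

To bound the degrees, let $c\ge1$, $d=\deg z_c\ge2$ and $r=\lfloor d/2\rfloor$. For the equation $e$ given by $z_c=z_0z_c$, (16) shows that the coefficient of $\xi^i\eta^j$ in $\Gamma_e$ is $[\xi^{i+j+1}]z_c$. Put

$$x=(u_{t-i})_{d-r\le i<d},\qquad y=(v_{t-j})_{0\le j<r},$$

and fix all other input bits. The form $\Gamma_e$ becomes $x^\top Hy+a(x)+b(y)$. The matrix $H$ has ones on its antidiagonal and zeros on one side of it, so it is invertible.

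The bit $F_e$ depends on $x$ only through the embedding $\hat S=\hat S^1_{t-r}$, which does not depend on $y$. Summing over its values and applying the Cauchy–Schwarz inequality and Parseval's identity,

$$\big|\mathbb E(-1)^{F_e+\Gamma_e}\big|\le\sum_s\mathbb E_y\Big|\mathbb E_x\mathbf 1\{\hat S=s\}(-1)^{a(x)+x^\top Hy}\Big|\le\sum_s\sqrt{2^{-r}\,\mathbb P(\hat S=s)}\le2^{(B-r)/2}.$$

Averaged over the other bits, the correlation is at least $1-60\delta>2^{-1/2}$. Hence $r\le B$, which proves the claim.

If $\Sigma$ is unsolvable, the decoded $z_1$ cannot equal 1. By (16), $\deg z_{m+1}=t-1$, so $t\le2B+2$. Every later step loses at least $\gamma$, which proves (b). Undecidability follows from (F3). ∎

The system $\{z_1=1,\ z_1=z_1+z_1\}$ gives an explicit Dec-POMDP in which a loss below $\gamma T/2$ requires at least $T/4-1$ bits.

### C. Passivity Is Necessary

Agents that control the state can remove sensor noise by observing each symbol repeatedly.

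**Theorem 4.** *There is a fixed noisy two-agent environment, controlled through one bit of each action, with the following property. No computable function of the task bounds the number of embedding bits needed for a loss of at most $\gamma T/24$ at all horizons $T$.*

*Proof.* Modify the preceding construction in four ways.

- Replace the last check by $\alpha_1^1=u_t$. The claim then yields a solution of $\Sigma$ of degree at most $2B+1$.
- Add a tenth equally likely mode, in which agent 1 sees an independent uniform stream and the reward is 1.
- Add one bit to each action. The streams advance if both bits are 1 and stay in place if both are 0. If the bits differ, all later rewards are 0.
- At every step, replace each agent's reading independently by a uniform symbol with probability $1/2$.

Suppose that $\Sigma$ has a solution of degree $d$. The agents can visit $d+1$ positions, stay at each long enough to decode it with arbitrarily small error, and then stop advancing. The optimal average reward therefore tends to 1. A $B$-bit policy with loss at most $\gamma T/24$, for large $T$, earns at least $1-\gamma/12$ at some time $t$. Fix a seed attaining this reward.

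Define an agent's *schedule* as the control bits it would choose before time $t$ if its stream obeyed its own bit alone. The schedule depends only on that agent's stream and sensor noise, so its law is the same in all modes. The true run avoids a disagreement exactly when the two schedules coincide.

In the tenth mode the schedules are independent, and they coincide with probability at least $1-10\gamma/12$. Agent 1's schedule therefore equals some fixed sequence with at least that probability, in every mode.

Force the environment to follow this sequence. Conditional on the first nine modes, the expected reward is at least $1-(10+10/9)\gamma/12>1-\gamma$. If we regard the sensor noise as part of the seed, the forced run is a $B$-bit policy for the passive environment. By the claim, $\Sigma$ has a solution of degree at most $2B+1$.

A computable bound on $B$ would thus reduce solvability to a finite search, contradicting (F3). ∎

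## V. Concluding Remarks and Future Directions

We have shown that every finite passive environment with noisy sensors admits a task-independent embedding of polynomial length whose loss per step is small at all horizons. For window embeddings, polynomial length cannot be avoided. If either noise or passivity is removed, no computable horizon-free bound holds for any recursive embedding.

The exponent in Theorem 1 depends on the environment, and we do not know whether it can be made absolute. The theorem bounds memory and does not give an efficient planner. In particular, the episode count in Corollary 1 is exponential in $L$. It remains open whether task-specific recurrent embeddings can always be much smaller than windows, and whether Theorem 1 extends to agents who also share a common observation.
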